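# Exact Warp Equivariance and Optimal Rectification of Rotation-Symmetric Colour Textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation learnable convolutions conjugate the rotation group by a single matrix, fitted with no guarantee of correctness, although a real change of viewpoint is nonlinear. We replace that matrix by a warp computed from the image, namely the conformal coordinate of its colour structure tensor. On noise-free images in the continuous plane for which this coordinate exists, the resulting networks are exactly equivariant to all orientation-preserving diffeomorphisms.

Our main theorem shows that a rotation symmetry prior makes the computed warp correct. Suppose that the local ellipses of the frontal image form a stationary field that is generated with finite range from independent noise, is invariant in law under a rotation of even order at least four, and degenerates only at isolated removable points. Then one image determines an arbitrary unknown warp, up to a similarity, with error $O(\sqrt{\log L})$ at distance $L$. The constant does not depend on the warp, and no ellipticity or moment condition is needed. For one texture in this class, no equivariant rectifier attains a smaller order.

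## I. Introduction

Image-to-image translation (I2I) should process a pattern in the same way wherever it appears and however it is oriented. Rotation equivariant networks [2] enforce this for frontal views. Under an oblique view the relevant group is a conjugate of the rotation group, and the conjugating transformation is unknown.

Tan et al. [1] address this with transformation learnable convolutions (TL-Conv). These use the group $S_w=D_wSD_w^{-1}$, where $S$ is a finite rotation group and $D_w$ is a trainable matrix. Their equivariance bound contains the distance from $w$ to the true parameter $\hat w$, and they point out that training is not guaranteed to make this distance small. A later work predicts one matrix per image [3]. However, perspective, lens distortion and surface curvature change the matrix from point to point.

We therefore ask whether a rotation symmetry prior can determine a whole unknown warp, with nothing assumed about its size or about how quickly it varies. Local averaging cannot do this, because the warp may oscillate inside any averaging window. Our method uses no window. It solves one Beltrami equation, and the averaging takes place through homogenization of that equation.

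The results, all for noise-free images in the continuous domain, are as follows.

1) We construct I2I networks that are exactly equivariant to every orientation-preserving diffeomorphism, on all colour images that have a global conformal chart (Theorem 1).

2) For regular textures whose ellipse field is stationary, rotation symmetric and generated with finite range, the chart recovers the warp up to a similarity. The error at distance $L$ is $O(\sqrt{\log L})$ texture grains, uniformly over all warps (Theorem 2).

3) This order is the best that an equivariant rectifier can guarantee on that class (Theorem 3).

4) For scenes made of finitely many polygonal regions carrying different such textures, the chart remains consistent (Theorem 4).

Sec. II reviews earlier work. Sec. III builds the networks, Sec. IV analyses the recovered warp, and Sec. V discusses limitations. All proofs are in the appendices.

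## II. Related Work

### A. Equivariant Networks and Canonicalization

Obtaining equivariance by first putting the input in a canonical form is a standard idea [5]. The colour structure tensor is due to Di Zenzo [6]. Sochen et al. [7] treat an image as a surface, and Maron et al. [8] apply CNNs to surfaces after conformal flattening. Our architecture combines these ideas.

Two known obstructions explain its form. A Lipschitz operator on scalar $L^p$ images that commutes with all diffeomorphisms is pointwise [4]. A generic grey image, taken modulo warps and contrast changes, reduces to a tree [9]. Our operators use derivatives of several channels, and we make no claim of $L^p$ continuity.

### B. Estimating a Warp from Texture

Inferring the viewpoint from isotropy goes back to Witkin [10]. Clerc and Mallat [11] estimate smooth deformations of stationary processes. The closest statistical works are those of Anderes and Stein [12] and Anderes and Chatterjee [13]. They estimate the complex dilatation of a deformed isotropic Gaussian field and reconstruct a quasiconformal map from it, and [13] proves consistency. These methods need the warp to be nearly affine on a window containing many fluctuations of the field. Theorem 2 needs neither this separation of scales nor Gaussianity.

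### C. Homogenization

Astala, Rohde, Saksman and Tao [14] and Ivrii and Marković [15] prove that random quasiconformal maps converge to deterministic limits. The percolation argument in our Lemma 1 follows the treatment of unbounded dilatation in [15].

The two-dimensional rate $\sqrt{\log L}$ is known for uniformly elliptic equations [17] and for percolation clusters [18]. Quantitative results for degenerate continuum coefficients, such as [19], impose moment conditions. Bounding fluctuations by resampling the medium is also an established method [16]. What we add is that the area theorem controls the effect of resampling however degenerate the resampled region is. To our knowledge, the resulting sharp rate without ellipticity or moment assumptions is new.

## III. Warp Equivariant I2I Methods

### A. Preliminaries of Conformal Charts

**Images and Warps:** Identify $\mathbb R^2$ with $\mathbb C$. Let $B(x,R)$ be the closed disc and $B_R=B(0,R)$. An *image* is a map $r:\mathbb R^2\to\mathbb R^n$ that is $C^1$ outside a closed null set, so edges are allowed. A *warp* is an orientation-preserving $C^1$ diffeomorphism of the plane. A *similarity* is a map $z\mapsto az+b$ with $a\ne0$.

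**Local Rotation Groups:** The structure tensor $g_r=\nabla r^{T}\nabla r$ defines an ellipse at each point where $\nabla r$ has rank two. Its shape is recorded by the Beltrami coefficient $\mu_r$, and its axis ratio is $K_r$:

$$g_r\propto|dz+\mu_r\,d\bar z|^2,\qquad K_r=\frac{1+|\mu_r|}{1-|\mu_r|}.$$

We put $K_r=\infty$ where the rank is smaller. The group $S_w$ preserves the ellipse of $(D_wD_w^T)^{-1}$, so $\mu_r(x)$ is a position-dependent version of $w$.

**Charts:** Let $\Sigma_r$ be the set of points near which $K_r$ is not essentially bounded, and suppose that it is discrete. A *chart* on an open set $U$ is an orientation-preserving homeomorphism $f$ from $U$ onto an open subset of $\mathbb C$, locally quasiconformal off $\Sigma_r$, such that

$$\bar\partial f=\mu_r\,\partial f\quad\text{a.e.}\tag{1}$$

Equivalently, $\nabla f^T\nabla f\propto g_r$ a.e. By the measurable Riemann mapping theorem, charts exist near each point outside $\Sigma_r$. By Stoilow factorization and removability of isolated points, any two charts differ by a conformal map [20].

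We call $r$ *regular* if $\Sigma_r$ is discrete and charts also exist near its points. The uniformization theorem then gives a chart from the whole plane onto either $\mathbb C$ or the unit disc. In the first case we call $r$ *admissible* and write $f_r$ for the chart. It depends only on $\mu_r$ and is unique up to a similarity.

### B. Warp Equivariant I2I Framework

Let $\Phi_0$ be any image-to-image backbone that commutes with similarities. For admissible $r$, define

$$\Phi[r]=\Phi_0[r\circ f_r^{-1}]\circ f_r .\tag{2}$$

**Theorem 1.** *Let $r$ be admissible and let $\phi$ be a warp. Then $r\circ\phi$ is admissible, with chart $f_r\circ\phi$. The operator (2) does not depend on the choice of chart, and*

$$\Phi[r\circ\phi]=\Phi[r]\circ\phi .$$

*Conversely, on admissible images that are $C^1$ immersions, every operator commuting with all warps has the form (2).*

The scale of the chart can be fixed by the warp-invariant rule

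$$\lim_{R\to\infty}\frac1{\pi R^2}\int_{f_r^{-1}(B_R)}\sqrt{\det g_r}=1,\tag{3}$$

whenever the limit exists, is finite and is positive for some chart. On such images $\Phi_0$ need only commute with rotations and translations. If it is a continuous rotation equivariant CNN with input filter $\varphi$, its first layer becomes

$$\Psi[r](x,A)=\int\varphi\big(A^{-1}(f_r(x)-f_r(y))\big)\,r(y)\det\nabla f_r(y)\,dy .\tag{4}$$

For $f_r(x)=D_w^{-1}x$, this is the input layer of TL-Conv up to a constant.

Equivariance alone does not tell us whether $f_r$ is related to the true viewpoint. The next section shows that it is.

## IV. Recovering the Warp from Rotation Symmetry

### A. Model: Symmetric Textures

A random image $Z$ is a *texture* if the following hold.

- **(T1) Regularity.** Almost surely $Z$ is regular.
- **(T2) Symmetry.** For some even $t\ge4$, the fields $\mu_{Z\circ\sigma}$ and $\mu_Z$ have the same law whenever $\sigma$ is a translation or the rotation by $2\pi/t$.
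- **(T3) Finite range.** There are independent variables $(\xi_j)_{j\in\mathbb Z^2}$ and a number $\ell\ge1$ such that $\mu_Z$ is a measurable function of them, and its restriction to any open set depends only on the $\xi_j$ within distance $\ell$ of that set.

Length is thus measured in texture grains. The conditions concern only $\mu_Z$, and they do not restrict the tail of $K_Z$. Conditions (T2) and (T3) hold for the smooth output of any rotation and translation equivariant generator with a bounded receptive field, driven by white or Poisson noise. An arbitrarily faint colour grain supplies (T1).

**Proposition 1.** *Let $Z_0$ be a $C^\infty$ random image with $n\ge3$ channels. Let $W$ be an independent $n$-channel Gaussian white noise, and let $\kappa\in C_c^\infty(\mathbb R^2)$ be radial and nonzero. Then $Z_0+\kappa*W$ is almost surely regular.*

### B. Theory: Rectification Error Analysis

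We observe $r=Z\circ\phi$, where both the warp $\phi$ and the law of $Z$ are unknown. The chart $f_r$ recovers $\phi$ to the extent that $f_r\circ\phi^{-1}$ is close to a similarity. We measure this by

$$\mathcal E_L(F)=\min_{a,b\in\mathbb C}\frac1{\pi L^2}\int_{B_L}|aF(x)+b-x|^2\,dx .$$

Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Theorem 2.** *Every texture $Z$ is almost surely admissible. It has a chart $f$ with $f(0)=0$ such that, for all $p\ge2$ and all $x,y$,*

$$\|f(x)-f(y)-(x-y)\|_p\le C_p\sqrt{\log(2+|x-y|)}.\tag{5}$$

*Almost surely $\sup_{B_R}|f(x)-x|=o(R^\eta)$ for every $\eta>0$. Consequently, for every warp $\phi$, even one chosen after seeing $Z$, the image $r=Z\circ\phi$ satisfies*

$$\mathbb E\,\mathcal E_L(f_r\circ\phi^{-1})\le C\log L\qquad(L\ge2).\tag{6}$$

*The constants depend on the texture model but not on $\phi$.*

**The Learned Group:** In the setting of [1] we have $\phi=D_{\hat w}^{-1}$. Then $f_r(Rx)/R$ converges almost surely to $aD_{\hat w}^{-1}x$ for some $a\neq0$. This limit determines $S_{\hat w}$ exactly.

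**The Learned Filters:** For a general warp, consider a Lipschitz filter dilated to radius $L$ grains. After the global similarity is aligned, its values in (4) at points within frontal distance $L$ differ from those computed with the true warp by $O(\sqrt{\log L}/L)$ in every $\|\cdot\|_p$.

### C. Theory: Optimality

An *equivariant rectifier* assigns to each admissible three-channel image $r$ an orientation-preserving homeomorphism $F_r$ of the plane, in such a way that $F_{r\circ\phi}$ and $F_r\circ\phi$ differ by a similarity for every warp $\phi$. By Theorem 1, the chart is one.

**Theorem 3.** *There are a smooth bounded three-channel texture $Z$ and a constant $c>0$ such that every equivariant rectifier satisfies*

$$\liminf_{L\to\infty}\frac{\mathbb E\,\mathcal E_L(F_Z)}{\log L}\ge c .$$

This is a worst-case statement over the class (T1)–(T3). Particular textures may allow smaller errors.

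A single channel would not suffice. Near a noncritical point of a grey image, a compactly supported warp $\phi\ne\mathrm{id}$ can slide points along level lines without changing $r$. Equivariance would make $F_r\circ\phi\circ F_r^{-1}$ a compactly supported similarity other than the identity, which is impossible.

### D. Extension: Scenes with Several Textures

The scene need not be homogeneous. Cut the plane by finitely many lines into polygons $P_i$, and assign to each polygon one of finitely many independent textures. For $L\in\mathbb N$, let $Z^{(L)}$ be the image that equals the assigned texture on $LP_i$.

**Theorem 4.** *Almost surely every $Z^{(L)}$ is admissible, and its chart $f_L$ fixing $0$ and $L$ satisfies $f_L(Lx)/L\to x$ locally uniformly.*

By Theorem 1, the same consistency holds under arbitrary warps.

## V. Conclusion

For the textures of Sec. IV, the rotation symmetry prior determines an arbitrary nonlinear warp up to a similarity, with an error of order $\sqrt{\log L}$ grains that no equivariant rectifier improves over the whole class. The same construction gives networks that are exactly equivariant to all warps.

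The analysis assumes a noise-free image on the whole plane, and we report no experiments. The chart also distorts individual grains, so a backbone should be trained on rectified images. Pixel sampling, sensor noise, long-range dependence of the ellipse field, and a rate in Theorem 4 remain open.

## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** The chain rule gives $g_{r\circ\phi}=\nabla\phi^T(g_r\circ\phi)\nabla\phi$, and $\nabla f^T\nabla f$ transforms in the same way. Warps are locally quasiconformal, so $f_r\circ\phi$ is a chart of $r\circ\phi$. The two images therefore have the same rectification $r\circ f_r^{-1}$, which gives equivariance. A change of chart is a similarity, and it commutes with $\Phi_0$.

For the converse, set $\Phi_0[r\circ f^{-1}]=\Phi[r]\circ f^{-1}$ for every admissible immersion $r$ and every global chart $f$ of it. Set $\Phi_0=0$ on all other inputs. Suppose that $r\circ f^{-1}=\tilde r\circ\tilde f^{-1}$. Then $\tilde r=r\circ\psi$ for the homeomorphism $\psi=f^{-1}\circ\tilde f$. Immersions are locally embeddings, so $\psi$ and its inverse are $C^1$. Equivariance of $\Phi$ now shows that $\Phi_0$ is well defined. It commutes with similarities by construction. ∎

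**Proof of Proposition 1.** Condition on $Z_0$. The 1-jet of $\kappa*W$ at each point is a nondegenerate Gaussian vector, because $|\hat\kappa|^2>0$ on an open set. For a smooth Gaussian field with this property, the 1-jet is almost surely transverse to any fixed submanifold of the jet space [22]. We apply this to the rank strata, shifted by the jet of $Z_0$.

Matrices of rank zero and rank one have codimensions $2n$ and $n-1$. For $n\ge4$ the image is therefore an immersion. For $n=3$ its singular points are isolated cross-caps. After local diffeomorphisms of source and target, each has the form $r(u,v)=(u,uv,v^2)$ [23, Ch. VII]. The target diffeomorphism changes the metric by a bounded factor.

In this normal form, $\{|r|\le s\}$ lies in $\{|u|\le s,\ |v|\le\sqrt s\}$, where the area element is $O(\sqrt s)$. Its area is thus $O(s^2)$. Summing over dyadic $s$ shows that $\log\log(1/|r|)$ has finite Dirichlet energy near the singular point, where it tends to infinity.

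A punctured neighbourhood of the point is conformally an annulus. If the end at the singular point were a boundary circle, Cauchy–Schwarz along radii would rule out such a function. The end is therefore a puncture, and the conformal coordinate extends to a chart. ∎

## Appendix B. Proof of Theorem 2

Constants $c,C$ depend only on the texture model and may change from line to line. A superscript $j$ denotes the object obtained when $\xi_j$ is replaced by an independent copy. Normalized charts are measurable functions of $\mu_Z$, being the unique solutions of a Borel condition.

We use the moment Efron–Stein inequality [21, Theorem 2]. If $Y$ is an integrable function of $\xi=(\xi_j)$ and $|Y^j-Y|\le s_j(\xi)$ almost surely, then for $p\ge2$,

$$\|Y-\mathbb EY\|_p\le C_p\Big\|\Big(\sum_j s_j^2\Big)^{1/2}\Big\|_p .\tag{7}$$

The countable case follows from the finite one by conditioning on $(\xi_j)_{|j|>k}$ and letting $k\to\infty$, using reverse martingale convergence and the zero–one law.

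### 1. Large discs stay round

For a global chart $f$ of $Z$, let $d(x,R)=\max_{y\in B(x,R)}|f(y)-f(x)|$.

**Lemma 1.** *Almost surely $Z$ is admissible. There are constants $H\ge2$ and $\alpha\in(0,1)$, and a random variable $N\ge\ell$ with all moments finite, such that for all $x$ and all $R\ge m(x):=N\log(e+|x|)$,*

$$d(x,2R)\le H|f(y)-f(x)|\quad\text{if }|y-x|\ge R,\tag{8}$$

$$d(x,R)\le2(R/R')^\alpha\,d(x,R')\quad\text{if }R'\ge R.\tag{9}$$

Two consequences of (8) will be used repeatedly. First, $d(x,2R)\le H\,d(x,R)$. Second, $f(B(x,R))$ contains the open disc of radius $d(x,2R)/H$ about $f(x)$.

*Proof.* **Good frames.** For $\delta<1/4$, let $V_j$ be the open $\delta$-neighbourhood of the boundary of $j+[-1,1]^2$. Call the site $j$ *good* if $K_Z\le1/\delta$ a.e. on $V_j$. Let $\mathcal G$ be the union of the good frames.

Almost every translate of a line misses the countable set $\Sigma_Z$. By stationarity and Fubini's theorem, any fixed line almost surely misses it. Hence the probability $q$ that a site is bad tends to $0$ with $\delta$.

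Regard diagonal neighbours as adjacent. At most $64^k$ connected sets of $k$ sites contain a given site. By (T3), the lattice splits into a fixed number $b$ of classes, within each of which the events of being good are independent. A given set of $k$ sites is therefore at least half bad with probability at most $2^kq^{k/(2b)}$.

Fix $\delta$ so that $128q^{1/(2b)}\le e^{-1}$. A union bound gives a variable $N_0\ge1$, with an exponential tail, such that every connected set containing a site $j$ and having at least $N_0\log(e+|j|)$ elements is at least half good.

A curve of diameter at least $R\ge5$ meets a connected family of at least $R/2$ cells $j+[-\frac12,\frac12]^2$. It crosses each corresponding frame, with length at least $\delta$ inside it, and each point lies in at most nine frames. Take $N=CN_0^2$ with $C$ large. Then $R\ge m(x)$ implies $R\geq5$ and $R/2\ge N_0\log(e+|x|+6R)$. We obtain:

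> **(P)** If $R\ge m(x)$, every rectifiable curve in $B(x,5R)$ of diameter at least $R$ has length at least $cR$ inside $\mathcal G$.

We combine (P) with the length–area method. The map $f^{-1}$ is locally absolutely continuous on almost every circle and ray about a given point. For every Borel function $\rho\ge0$, a change of variables gives

$$\int(\rho\circ f^{-1})^2\,\|\nabla f^{-1}\|^2=\int\rho^2K_Z ,\tag{10}$$

where $\|\cdot\|$ is the operator norm.

**Admissibility.** Suppose that $f$ maps onto the unit disc. Take

$$\rho(x)=\frac{1_{\mathcal G}(x)}{(e+|x|)\log(e+|x|)} .$$

Then (10) is finite. By Cauchy–Schwarz, the preimage of almost every segment $\{se^{i\vartheta}:\frac12<s<1\}$ has finite $\rho$-length. But this preimage tends to infinity. By (P), its crossing of the $k$th dyadic annulus has $\rho$-length at least $c/k$ for all large $k$. This is a contradiction.

**Proof of (8).** Put $s_0=|f(y)-f(x)|$ and $s_1=d(x,2R)$, and suppose that $s_0<s<s_1$. The preimage of the circle $|z-f(x)|=s$ surrounds $x$ and $y$ and meets $B(x,2R)$. It therefore contains an arc in $B(x,4R)$ of diameter at least $R$.

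Let $\rho$ be the indicator of $\mathcal G\cap B(x,4R)$. Apply (P) and Cauchy–Schwarz on almost every such circle, integrate in $s$, and use (10). This gives

$$\frac{c^2R^2}{2\pi}\log\frac{s_1}{s_0}\le\frac{16\pi R^2}{\delta},$$

which proves (8). Since (P) covers $B(x,5R)$, the same argument applies at radius $R$ with any centre in $B(x,R)$.

**Proof of (9).** Choose $y\in B(x,R)$ attaining $d(x,R)$. The set $f(B(y,R))$ contains a disc about $f(y)$ of radius $d(y,2R)/H\ge d(x,R)/H$. Hence $d(x,2R)\ge(1+1/H)\,d(x,R)$. Iterating gives (9) with $2^\alpha=1+1/H$. ∎

### 2. The effect of a local change

**Lemma 2.** *Let $h$ be a homeomorphism of $\mathbb C$ that is holomorphic on $|z|>D$. After composing $h$ with a similarity, we have $h(z)=z+v(z)$, where for all $z,z'$,*

$$|v(z)|\le\frac{CD^2}{D+|z|},\qquad|v(z)-v(z')|\le\frac{CD^2(D+|z-z'|)}{(D+|z|)(D+|z'|)}.\tag{11}$$

*There is also a number $b$ with $|b|\le D^2$ such that, for $|z|,|z'|\ge2D$,*

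$$|v(z)-v(z')|\le\frac{4D^2|z-z'|}{|z||z'|},\qquad\Big|v(z)-\frac bz\Big|\le\frac{2D^3}{|z|^2}.\tag{12}$$

*Proof.* The map $h$ has a simple pole at infinity. Normalize it so that $v(z)=\sum_{k\ge1}b_kz^{-k}$ on $|z|>D$. The area theorem [20] states that $\sum_k k|b_k|^2D^{-2k-2}\le1$, so $|b_k|\le D^{k+1}$. Summing the series gives (12) with $b=b_1$. It also gives $|v(z)|\le2D^2/|z|$ for $|z|\ge2D$.

The circle $|z|=2D$ is thus mapped into $B_{3D}$, and so is its interior. Hence $|v|\le5D$ everywhere, and the first bound in (11) follows. The second follows from (12) if both points lie outside $B_{2D}$. Otherwise its right side is at least $CD/9$, while its left side is at most $10D$. ∎

The fields $\mu_Z$ and $\mu_Z^j$ agree outside $B(j,\ell)$. So $f^j\circ f^{-1}$ is holomorphic outside $f(B(j,\ell))$, and $f^j$ can be chosen so that

$$f^j(x)=f(x)+v\big(f(x)-f(j)\big).\tag{13}$$

Lemma 2 applies to $v$ with any $D\ge d(j,\ell)$. This bound does not depend on the resampled value.

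### 3. The chart grows linearly

For $R\ge1$, define the midpoint defect

$$X_R=\frac{f(2R)+f(0)-2f(R)}{f(2R)-f(0)},\qquad \widehat X_R=\frac{X_R}{\max(1,|X_R|)}.$$

It does not depend on the choice of chart.

**Lemma 3.** *For all $p\ge2$, $\|\widehat X_R\|_p\le C_pR^{-\alpha/2}$.*

*Proof.* The half-turn $x\mapsto2R-x$ preserves the law of $\mu_Z$, because $t$ is even, and it changes the sign of $X_R$. Thus $\mathbb E\widehat X_R=0$, and it remains to bound the right side of (7). Put

$$d_j=d(j,m(j)),\qquad\theta_j(x)=\frac{d_j}{d_j+|f(x)-f(j)|}.$$

**Two geometric bounds.** For $x\neq j$ and $\varrho\geq1$ respectively, we claim that

$$\theta_j(x)\le C\Big(\frac{m(j)}{|x-j|}\Big)^\alpha,\qquad\sum_{\varrho\le|j-x|<2\varrho}\theta_j(x)^2\le CM^2,\tag{14}$$

where $M=N\log(e+|x|+2\varrho)$.

The first bound is trivial if $|x-j|<m(j)$. Otherwise it follows from (8) and (9) at the centre $j$.

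The second follows by counting if $\varrho\le M$, so suppose that $\varrho>M$. By (8), $d_j^2$ is at most $C$ times the area of $f(B(j,m(j)))$. The discs $B(j,m(j))$ in question lie in $B(x,4\varrho)$ and overlap at most $CM^2$ times. Hence $\sum d_j^2\le CM^2d(x,4\varrho)^2$. Finally, (8) gives $|f(j)-f(x)|\ge H^{-2}d(x,4\varrho)$ for each of these $j$. This proves (14).

**Sensitivity.** Let $\Delta=|f(2R)-f(0)|$ and $\theta_j^*=\max_{x\in\{0,R,2R\}}\theta_j(x)$. Suppose that one of the following holds:

- each of $f(0)$, $f(R)$, $f(2R)$ moves by at most $\varepsilon\Delta$;
- each of $f(R)-f(0)$ and $f(2R)-f(0)$ changes by a relative error at most $\varepsilon$.

For $\varepsilon\le1/4$, the defect $X_R$ then changes by at most $C\varepsilon(1+|X_R|)$. The change in $\widehat X_R$ is at most $2/\max(1,|X_R|)$ times this, so it is at most $C\varepsilon$. For $\varepsilon>1/4$ the last bound is trivial.

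Now apply (13) with $D=d_j$. The first bounds in (11) and (12) give

$$|\widehat X_R^j-\widehat X_R|\le s_j:=C\theta_j^*\min(d_j/\Delta,\ \theta_j^*).$$

Here (12) applies when $\theta_j^*\le1/3$. Otherwise the bound $C(\theta_j^*)^2$ is trivial.

We next show that

$$s_j\le C\Big(\frac{N\log(e+R+|j|)}{R+|j|}\Big)^\alpha\theta_j^*.\tag{15}$$

If $|j|>4R$, this follows from the first bound in (14). If $|j|\le4R$ and $m(j)>R$, it follows from $\theta_j^*\le1$. In the remaining case, (9) and (8) give

$$d_j\le2\big(m(j)/R\big)^\alpha d(j,R),\qquad d(j,R)\le2d(0,8R)\le2H^2\Delta ,$$

and (15) follows again.

**Summation.** Sum the squares of (15) over dyadic shells about each of the three points, using (14) and $R+|j|\asymp R+|j-x|$. We obtain

$$\sum_js_j^2\le CN^4\sum_{k\ge0}\frac{\log^4(e+R+2^k)}{(R+2^k)^{2\alpha}}\le CN^4R^{-\alpha}.$$

Since $N$ has all moments, (7) completes the proof. ∎

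Let $T$ be the least power of two with $T\ge N$ such that $|X_R|\le\frac12R^{-\alpha/4}$ for all dyadic $R\ge T$. By Lemma 3 and Markov's inequality, $T$ has all moments.

The slopes $a_R=(f(R)-f(0))/R$ satisfy $a_R/a_{2R}=1-X_R$. Along dyadic $R$ they therefore converge to a nonzero limit. Call $f$ *normalized* if this limit is $1$ and $f(0)=0$. From now on $f$ is normalized. Then $c\le|a_R|\le C$ for dyadic $R\ge T$, and (8) gives, for all $x$,

$$c|x|-CT\le|f(x)|\le C(|x|+T).$$

For fixed $y$, inequality (9) at the centre $R$ shows that $f(R+y)-f(R)=o(R)$. Thus $f(\cdot+y)-f(y)$ is the normalized chart of the translated texture. In particular, $f$ has stationary increments. It also follows that there are variables $T_j$, each distributed as $T$, such that

$$c|x-j|-CT_j\le|f(x)-f(j)|\le C(|x-j|+T_j).\tag{16}$$

### 4. The sharp rate

The chart (13) is normalized up to an additive constant, because $v$ is bounded. Take $D=CT_j$ with $C$ large. By (16), we have $D\ge d(j,\ell)$ and $D+|f(x)-f(j)|\ge c(1+|x-j|)$. For $Y=f(x)-f(0)$, the second bound in (11) now gives

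$$|Y^j-Y|\le CT_0T_j^3\,\frac{1+|x|}{(1+|x-j|)(1+|j|)}.$$

The squares of these fractions sum to at most $C\log(2+|x|)$. The factors $T_0T_j^3$ have moments bounded uniformly in $j$. By (7) and Minkowski's inequality,

$$\|f(x)-\Lambda(x)\|_p\le C_p\sqrt{\log(2+|x|)},\qquad\Lambda(x):=\mathbb Ef(x).\tag{17}$$

The map $\Lambda$ is additive and locally bounded, so it is real-linear. Every point is within distance $1$ of a site. Therefore (16) and (17) imply, for $R\geq2$,

$$\Big\|\sup_{B_R}|f-\Lambda|\Big\|_p\le C_pR^{2/p}\sqrt{\log R}.\tag{18}$$

By Borel–Cantelli along dyadic $R$, this supremum is almost surely $o(R^\eta)$ for every $\eta>0$. In particular, $\Lambda(1)=1$.

It remains to identify $\Lambda$. Let $\omega=e^{2\pi i/t}$. The rotated texture has the chart $f(\omega x)$, whose limiting slope is $\Lambda(\omega)$. By (T2),

$$\Lambda(\omega x)=\Lambda(\omega)\Lambda(x).$$

Write $\Lambda(x)=\lambda_1x+\lambda_2\bar x$. Since $\omega\ne\bar\omega$, comparing coefficients shows that $\lambda_1=0$ or $\lambda_2=0$. The maps $f(Rx)/R$ preserve orientation and converge locally uniformly to $\Lambda$, so winding numbers exclude $\Lambda(x)=\bar x$. Hence $\Lambda(x)=x$.

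Stationarity of the increments turns (17) into (5). By Theorem 1, $f_r\circ\phi^{-1}$ equals $f$ up to a similarity, which gives (6). ∎

## Appendix C. Proof of Theorem 3

**The texture.** Let $W$ be circular complex Gaussian white noise, and let $\xi_j$ be its restriction to the unit cell centred at $j$. Let $G=\kappa*W$, where $\kappa\ge0$ is a nonzero smooth radial function supported in $B_1$. For a small $\varepsilon\le1/2$, to be fixed below, put

$$\nu=\varepsilon\,G/\sqrt{1+|G|^2}.$$

This field is smooth and $|\nu|<\varepsilon$, so the homeomorphic solutions of $\bar\partial f=\nu\,\partial f$ are smooth diffeomorphisms of the plane [20]. The law of $\nu$ is invariant under translations, rotations and constant phase factors. Thus any image with Beltrami coefficient $\nu$ is a texture. Let $f$ be the normalized solution from Appendix B.

Let $\wp$ be the Weierstrass function of the lattice $\mathbb Z+i\mathbb Z$. Let $\Theta:\mathbb C\to\mathbb R^3$ be $\wp^2$ followed by inverse stereographic projection. This image is smooth, bounded and lattice-periodic. It satisfies $\Theta(iz)=\Theta(z)$ and $\mu_\Theta=0$ a.e. We take $Z=\Theta\circ f$, so that $\mu_Z=\nu$ a.e.

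**Every rectifier is close to the chart.** Let $\Gamma=F_\Theta$. For a nonzero lattice vector $u$, equivariance shows that $\Gamma(\cdot+u)\circ\Gamma^{-1}$ is a similarity. It has no fixed point, so it is a translation. Hence $\Gamma$ is a real-linear map $\Lambda$ plus a bounded periodic map.

Since $\Gamma$ is an orientation-preserving homeomorphism, $\det\Lambda>0$. The quarter-turn symmetry of $\Theta$ gives $\Lambda(iz)=\lambda\Lambda(z)$ for some $\lambda\in\mathbb C$, so $\Lambda$ is complex-linear. Now $F_Z$ equals $\Gamma\circ f$ up to a similarity. We may therefore assume that

$$|F_Z-f|\le C_F,\tag{19}$$

with a deterministic constant depending on the rectifier.

**Each cell has a nonzero mean effect.** Let $b_j$ be the coefficient $b$ of Lemma 2 in (13). Integrating around a large circle and using Stokes' theorem,

$$b_j=\frac1{2\pi i}\oint f^j\,df=\frac1\pi\int(\nu^j-\nu)\,\partial f\,\partial f^j .$$

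The field $\nabla f$ is stationary. By (18), the expected area of $f(B_R)$ is at most $(1+o(1))\pi R^2$. Hence

$$\mathbb E\big[(1-|\nu|^2)|\partial f|^2\big]=\mathbb E\det\nabla f\le1 .$$

Also $\mathbb E\,\partial f=1$, because $\mathbb Ef(x)=x$. It follows that $\mathbb E|\partial f-1|^2\le2\varepsilon^2$, and the same bound holds for $f^j$. Consequently

$$\mathbb E|b_j-\varepsilon I_j|\le C\varepsilon^2,\qquad I_j:=\frac1{\pi\varepsilon}\int(\nu^j-\nu),$$

where neither $C$ nor $I_j$ depends on $\varepsilon$.

The variables $\zeta_j=\mathbb E[I_j\mid\xi_j]$ are bounded, centred, independent and identically distributed. To see that they are nonzero, let $W_0$ be the integral of $W$ over the central cell $Q_0$. The field $\nu^0$ is independent of $W_0$. Gaussian regression of $W_0$ on $G(x)$ shows that $\mathbb E[\nu(x)\overline{W_0}]$ is a positive multiple of $(\kappa*1_{Q_0})(x)$. Thus $\mathbb E[I_0\overline{W_0}]<0$.

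We can therefore fix $\varepsilon$ so small that

$$\beta:=\mathbb E[b_j\bar\zeta_j]=\varepsilon\,\mathbb E|\zeta_0|^2+O(\varepsilon^2)\ne0 .$$

**Adding the effects.** Let $k_j(x)=1_{\{|x-j|\ge1\}}/(x-j)$ and $s=|x-j|$. We claim that

$$\big|f^j(x)-f(x)-b_jk_j(x)\big|\le\frac{CT_j^4\big(1+|f(x)-f(j)-(x-j)|\big)}{(1+s)^2}.$$

For $s\ge CT_j$ with $C$ large, this follows from (16) and the second bound in (12). For smaller $s$, the left side is at most $CT_j^2$, which suffices. By (5), the left side has expectation at most $C(1+s)^{-3/2}$, a square-integrable function of $x$.

In the rest of the proof, $\|\cdot\|$ is the norm of $L^2(B_L)$, and $P$ is the orthogonal projection onto the complement of $\mathrm{span}_{\mathbb C}\{1,x\}$. The function $Pf^j$ depends only on the resampled configuration, so it is independent of $\zeta_j$. Therefore

$$\big\|\mathbb E[\bar\zeta_jPf]+\beta Pk_j\big\|\le C .$$

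For $|j|\le L/2$ we have $\|k_j\|^2\ge2\pi\log(L/2)$. Moreover $\|k_j-Pk_j\|\le C$, because $\int_{B_L}|k_j|=O(L)$ and the normalized functions $1$ and $x$ are $O(1/L)$ on $B_L$. Bessel's inequality for the orthogonal family $(\zeta_j)$ now gives, for large $L$,

$$\mathbb E\|Pf\|^2\ge\sum_{|j|\le L/2}\frac{\|\mathbb E[\bar\zeta_jPf]\|^2}{\mathbb E|\zeta_0|^2}\ge cL^2\log L .$$

Write $F=F_Z$. By (19), $\mathbb E\|PF\|^2\ge\frac c2L^2\log L-O(L^2)$.

**Passing to the loss.** Let $F^\circ$ be $F$ minus its mean on $B_L$. The angle between $F^\circ$ and $x$ determines both $\mathcal E_L(F)$ and $\|PF\|/\|F^\circ\|$, and

$$\pi L^2\mathcal E_L(F)=\|PF\|^2\,\|x\|^2/\|F^\circ\|^2 .$$

If $\|F-x\|\le\|x\|$, the right side is at least $\|PF\|^2/4$. Otherwise $\|PF\|^2\le\|F-x\|^4/\|x\|^2$, and this last quantity has expectation $O(\log^2L)$ by (5) and (19). Hence $\mathbb E\,\mathcal E_L(F)\ge c'\log L-O(1)$, with $c'>0$ independent of the rectifier. ∎

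## Appendix D. Proof of Theorem 4

Almost surely the singular points of the textures avoid all the dilated cutting lines, so each $Z^{(L)}$ is regular. Repeat the proof of Lemma 1, calling a site good when it is good for all the textures. This gives admissibility, (8) and (9) for every $Z^{(L)}$, with $H$, $\alpha$ and $N$ independent of $L$.

Put $F_L(x)=f_L(Lx)/L$. On compact sets $m(Lx)=o(L)$. There (8) bounds $F_L$, and (9) gives

$$|F_L(x)-F_L(y)|\le C(|x-y|+o(1))^\alpha .$$

Every subsequence thus has a further subsequence converging locally uniformly to a continuous map $F$ with $F(0)=0$ and $F(1)=1$.

By (8), $|F(z)-F(x)|\le H|F(y)-F(x)|$ whenever $|z-x|\le2|y-x|$. If $F$ identified two points, iterating this inequality would make it constant. So $F$ is injective.

Let $f_i$ be the normalized chart of the texture assigned to $P_i$, and let $G_L(x)=f_i(Lx)/L$. By Theorem 2, the homeomorphisms $G_L$ converge locally uniformly to the identity, and hence so do their inverses. The maps $F_L\circ G_L^{-1}$ are holomorphic on $G_L(\operatorname{int}P_i)$. Their limit $F$ is therefore holomorphic inside each polygon, and Morera's theorem shows that it is entire. An injective entire function fixing $0$ and $1$ is the identity. ∎
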